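# When Can a Friendly Jammer Secure Over-The-Air Computation? A Criterion for Almost All Finite Channels and an Undecidability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask over which finite memoryless channels a friendly jammer can make over-the-air (OTA) computation semantically secure while the receiver's error vanishes. No keys are shared, the transmitters' pre-processing is memoryless, and the eavesdropper's channel belongs to a known finite list. For Lebesgue-almost every channel, we give a necessary and sufficient single-letter condition for computing a continuous function: the jammer must be able to imitate, at the eavesdropper, some change in the input distribution of each relevant transmitter. The receiver's channel does not enter this condition. In particular, if the jammer's alphabet is at least as large as the eavesdropper's, secure computation is possible over almost every channel, however weak the receiver is. We then show that no decidable condition is correct for all channels. Secure computability of the arithmetic average is undecidable when the list of eavesdropper channels may be arbitrarily long. It is also undecidable for a single eavesdropper and two transmitters that are required to send one bit each without coding.

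## I. Introduction

In OTA computation, distributed devices transmit simple functions of their data, and the receiver estimates an aggregate from the channel output. The devices do not run randomized block codes, so the usual wiretap constructions are unavailable. Frey, Bjelaković and Stańczak [1] proposed to leave the protection to a friendly jammer. Their jammer sends a codeword that the receiver can decode and cancel, but that acts as white noise at the eavesdropper. This requires the jammer's link to the receiver to be the stronger one. For averages over a Gaussian channel, it yields a lower bound on the eavesdropper's mean square error (MSE). They ask whether semantic security can be reached, and whether more general channels can be treated.

Together, these questions ask for which channels a jammer can provide semantic security at all. We answer this for finite alphabets in two parts. Outside a set of channels of measure zero, the answer is a simple condition on the eavesdropper's channel alone. A stronger link to the receiver is neither necessary nor sufficient, and the receiver does not have to decode the jamming sequence. On the remaining channels, the question can encode the halting problem.

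### A. Prior Work

We know of no earlier necessary and sufficient condition, and no undecidability result, for the model of [1] over general finite channels.

*a) Secure OTA computation:* Maßny and Wachter-Zeh [2] and Nordlund et al. [3] obtain MSE guarantees from artificial noise that is coordinated between the transmitters. Coded schemes are known for particular additive channels, such as the modulo-2 adder [4] and the Gaussian channel with a curious relay [5].

*b) Feasibility criteria:* With arbitrary stochastic encoders, a wiretap channel has positive secrecy capacity unless the eavesdropper's channel is less noisy than the receiver's [6]. Secure computability for source models with public discussion is studied in [7]. Salehkalaibar et al. [8] hide the state of a compound channel while sending a message. In our problem, the data play the role of the state, and the receiver has to learn them. Our criterion resembles in form the symmetrizability condition for arbitrarily varying channels [9].

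*c) Friendly jamming:* Our scheme for almost all channels combines two known ideas. Sobers et al. [10] hide a transmission behind a jamming level that is drawn once per block. Real interference alignment [11], used for secrecy in [12], makes signals overlap at one terminal while they remain rationally independent at another. We apply both to input distributions rather than signal amplitudes.

*d) Undecidability:* Uncomputability is known for the capacity of channels with memory [13], for the solvability of network coding [14], and for capacities of memoryless networks (see [15] and its references). Our question involves no rate. The proof uses counter machines [16], an arithmetic encoding in the style of Conway [17], and hybrid arguments [18]. Affine programs with equality tests are a known source of undecidability [19]. The jamming strategy combines Følner averaging and additive secret sharing with the idea of switching components from tomography [20].

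### B. Summary of the Main Contributions and Outline

All results concern finite channels, memoryless pre-processing and a known finite list of eavesdropper channels.

1. For almost every channel, we determine which continuous functions can be computed with vanishing error and vanishing leakage (Theorem 1).
2. We prove that this question is undecidable for the arithmetic average if the length of the list and the jammer's alphabet are unrestricted (Theorem 2).
3. For a prescribed pre-processing, as in [1, Sec. IV], we prove undecidability with one eavesdropper and two uncoded bits (Theorem 3).

These are statements about feasibility. We do not optimize the block length or its growth with the number of transmitters.

Section II gives the model and the results. Section III proves Theorem 1, and Section IV proves Theorems 2 and 3. Section V lists open questions.

## II. System Model and Main Results

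### A. Distributed Function Approximation with Jamming

There are $K$ transmitters with input alphabets $\mathcal T_1,\dots,\mathcal T_K$ and a jammer with input alphabet $\mathcal X$. The receiver and the eavesdropper have output alphabets $\mathcal Y$ and $\mathcal Z$. All alphabets are finite with at least two elements, and $\mathcal T=\prod_k\mathcal T_k$.

A *channel* consists of a stochastic matrix $W$ from $\mathcal T\times\mathcal X$ to $\mathcal Y$ and a list $V=(V_1,\dots,V_J)$ of stochastic matrices from $\mathcal T\times\mathcal X$ to $\mathcal Z$. It is used memorylessly. The index $j$ describes the eavesdropper's unknown position, and $J=1$ is the setting of [1].

Transmitter $k$ holds a value $s_k$, which lies in $[-1,1]$ unless stated otherwise. The receiver wants to know $f(s)$, where $s=(s_1,\dots,s_K)$.

**Definition 1.** A *scheme* of block length $n$ consists of:

- Pre-processors $F_{k,i}(\cdot\mid s_k)$. Given $s$, the input of transmitter $k$ at time $i$ has this distribution, independently over $k$ and $i$.
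- A jamming strategy, which is an arbitrary distribution for the jammer's input $X^n$. This input is independent of the transmitters' inputs.
- A post-processor, which maps the receiver's output $Y^n$ to an estimate $\tilde f$.

The scheme is *stationary* if $F_{k,i}$ does not depend on $i$.

The formal definition in [1, Sec. II-A] permits the dependence on $i$, whereas [1, Sec. IV] uses stationary schemes. Definition 1 includes all deterministic block encoders. The terminals share no randomness.

Write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. Let $B_s$ be the law of $Y^n$ given $s$, and let $R_{j,s}$ be the law of the eavesdropper's output $Z^n$ under $V_j$.

**Definition 2.** The *error* and the *leakage* of a scheme are
$$\varepsilon=\sup_s\mathbb E\big(\tilde f-f(s)\big)^2,\qquad \delta=\max_j\sup_{s,s'}\mathrm{TV}(R_{j,s},R_{j,s'}).$$
The function $f$ is *securely computable* if there is a sequence of schemes with $\varepsilon\to0$ and $\delta\to0$.

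Up to a constant factor, $\delta$ is the semantic security parameter of [1, Def. 3]. Since $(\tilde f-f(s))^2+(\tilde f-f(s'))^2\ge\frac12(f(s)-f(s'))^2$, summing against $\min(B_s,B_{s'})$ gives
$$\varepsilon\ge\tfrac14\big(f(s)-f(s')\big)^2\big(1-\mathrm{TV}(B_s,B_{s'})\big).\tag{1}$$

For a signed measure $\mu$ on $\mathcal T\times\mathcal X$, put $V_j\mu=\sum_{t,x}\mu(t,x)V_j(\cdot\mid t,x)$. We abbreviate $V_j(A\otimes w)$ as $V_j(A,w)$, identify a symbol $x$ with its point mass, and use the same notation for $W$.

### B. Main Results

**Definition 3.** Transmitter $k$ is *maskable* if there are product distributions $F,F'$ on $\mathcal T$ that differ in the $k$-th factor and in no other, and distributions $p,p_1,\dots,p_J$ on $\mathcal X$, such that
$$V_j(F',p)=V_j(F,p_j),\qquad j=1,\dots,J.$$

Thus, whatever the eavesdropper sees when transmitter $k$ switches from $F$ to $F'$, the jammer could have caused instead.

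**Theorem 1.** *Fix $K$, $J$ and the alphabets. For Lebesgue-almost every channel, the following hold.*

*(a) A continuous function $f:[-1,1]^K\to\mathbb R$ is securely computable if and only if every transmitter on whose value $f$ depends is maskable.*

*(b) If $f$ is Lipschitz and securely computable, then error and leakage $O(n^{-\kappa})$ are achievable, where $\kappa>0$ depends only on $K$ and $J$.*

*(c) If $|\mathcal X|\ge|\mathcal Z|$, then all transmitters are maskable, and stationary schemes suffice in (a) and (b).*

Maskability is the solvability of a system of polynomial equations and inequalities, so it is decidable for rational channels by the Tarski–Seidenberg theorem [21]. The next result shows that no decidable condition can cover all channels.

**Theorem 2.** *Fix $K\ge1$ and let $f(s)=\frac1K\sum_k s_k$. From a two-counter machine, one can compute a channel with the following properties. Its entries are positive and rational, $\mathcal T_k=\{0,1\}$, $|\mathcal Y|=2$ and $|\mathcal Z|=128$. It depends on the transmitters' inputs only through their sum. The numbers $J$ and $|\mathcal X|$ depend on the machine.*

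*(a) If the machine does not halt, then $f$ is securely computable by stationary schemes.*

*(b) If it halts, there is an $N$ such that every scheme, of any block length, satisfies $\varepsilon\ge1-N\delta$.*

*Hence secure computability of the average is undecidable, with or without the restriction to stationary schemes.*

The constant estimate $0$ has error $1$. In case (b), vanishing leakage therefore makes the channel useless.

**Theorem 3.** *Let $K=2$, $J=1$ and $s_k\in\mathcal T_k=\{0,1\}$, and let each transmitter repeat its bit in every channel use. Given a rational channel that depends on $(t_1,t_2)$ only through $t_1+t_2$, it is undecidable whether there are jamming strategies and post-processors that compute $(s_1+s_2)/2$ with vanishing error and leakage.*

### C. Special Case $K=J=1$

A binary example shows the mechanism behind Theorem 1. For $0<\eta\le1/6$ and $\tau\in[0,1]$, let
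$$V_1(1\mid t,x)=\frac{1+t+x}{4},\qquad W(1\mid t,x)=\frac12+\eta(\tau t+x).\tag{2}$$
The transmitter quantizes its value to an integer $b$ and sends ones with probability $\frac12+\theta b$, where $\theta$ is small. The jammer draws an integer $g$ once, uniformly from a much longer range, and sends ones with probability $\frac12+\theta g$.

The eavesdropper's output depends only on $b+g$, whose law is nearly independent of $b$. From a long block, the receiver learns $\tau b+g$. If $\tau$ is irrational, this determines $b$, however small $\eta$ is. For $\tau=1$, on the other hand, the receiver's output is a noisy copy of the eavesdropper's. So the exceptional set in Theorem 1 is not empty.

Conversely, suppose that the eavesdropper sees $(t,x)$ with a tiny probability and an erasure otherwise, while $W$ is strictly positive and nearly noiseless. Lemma 2 below implies that no nonconstant function is securely computable, although a wiretap code would achieve a positive rate. The restriction to memoryless pre-processing is thus essential.

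## III. The Criterion for Almost All Channels

We use one standard estimate. If $P_i,Q_i$ are distributions on a finite set and all entries of the $Q_i$ are at least $q>0$, then
$$\mathrm{TV}\Big(\bigotimes_iP_i,\bigotimes_iQ_i\Big)^2\le\frac1{2q}\sum_i\|P_i-Q_i\|_1^2.\tag{3}$$
This follows from Pinsker's inequality and the bound of relative entropy by the $\chi^2$-divergence.

### A. Two Variants of Maskability

Let $U$ be the space of zero-sum vectors on $\mathcal X$. A *$k$-direction* at a product distribution $F$ is the signed measure $D$ obtained by replacing the $k$-th factor of $F$ with a zero-sum vector $d$ satisfying $\|d\|_1=1$. Define
$$\gamma_k=\inf_{F,D,p}\ \sum_{j=1}^J\operatorname{dist}\big(V_j(D,p),\,V_j(F,U)\big)^2,$$
where the distance is Euclidean, $D$ is a $k$-direction at $F$, and $p$ is a distribution on $\mathcal X$.

Let $\mathcal A_k$ be the set of strictly positive $V$ for which there are strictly positive $F$ and $p$, a $k$-direction $D$ at $F$, and $w_1,\dots,w_J\in U$ with
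$$V_j(D,p)=V_j(F,w_j),\qquad j=1,\dots,J.\tag{4}$$

**Lemma 1.** *For almost every $V$, the following are equivalent: (i) $V\in\mathcal A_k$; (ii) transmitter $k$ is maskable; (iii) $\gamma_k=0$.*

*Proof.* If (i) holds, take $F'=F+\theta D$ and $p_j=p+\theta w_j$ for small $\theta>0$. This gives (ii). If (ii) holds, write $F'-F=\theta D$ and put $w_j=(p_j-p)/\theta$. Then (4) holds, which gives (iii).

Now let $V$ be strictly positive with $\gamma_k=0$. We can choose $F,D,p,w_j$ so that the zero-sum vectors
$$\rho_j=V_j(D,p)-V_j(F,w_j)$$
are arbitrarily small. By continuity, with $d$ and the $w_j$ held fixed, we may take $F$ and $p$ strictly positive. Define
$$V_j'(z\mid t,x)=V_j(z\mid t,x)-\operatorname{sgn}(d(t_k))\,\rho_j(z).$$
For small $\rho_j$, these are strictly positive stochastic matrices. Since $\|d\|_1=1$, we have $V'_j(D,p)=V_j(D,p)-\rho_j$. Since $w_j$ sums to zero, we have $V_j'(F,w_j)=V_j(F,w_j)$. Hence $V'\in\mathcal A_k$, and so $V$ lies in the closure of $\mathcal A_k$.

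The set $\mathcal A_k$ is a projection of a semialgebraic set and is therefore semialgebraic [21, Thm. 2.2.1]. Every nonempty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$ [21, Prop. 2.8.13]. Thus $\overline{\mathcal A_k}\setminus\mathcal A_k$ has measure zero. ∎

### B. Converse

The jamming sequence may have arbitrary correlations. The eavesdropper handles this with a statistic whose mean, under one hypothesis, the jammer cannot influence.

**Lemma 2.** *Suppose that $\gamma_k>0$ and that the smallest entry $W_{\min}$ of $W$ is positive. If $s$ and $s'$ differ only in coordinate $k$, then every scheme satisfies*
$$\mathrm{TV}(B_s,B_{s'})^2\le\frac{3J^2}{W_{\min}\gamma_k^2}\,\delta.$$

*Proof.* Write the transmitters' input distributions at time $i$ as $F^{(i)}$ under $s$ and $F^{(i)}+\theta_iD_i$ under $s'$. Here $\theta_i\ge0$, and $D_i$ is a $k$-direction at $F^{(i)}$. Put $\Theta=\sum_i\theta_i^2$. We may assume $\Theta>0$.

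Given $X^n$, the outputs at different times are independent. By (3), convexity of total variation and $W_{\min}\le\frac12$,
$$\mathrm{TV}(B_s,B_{s'})^2\le\frac{\min(\Theta,1)}{2W_{\min}}.\tag{5}$$

Let $p^{(i)}$ be the marginal law of $X_i$. Let $\psi_{j,i}\in\mathbb R^{\mathcal Z}$ be the orthogonal projection of $V_j(D_i,p^{(i)})$ onto $V_j(F^{(i)},U)^\perp$. Then $\|\psi_{j,i}\|_\infty\le1$ and $\sum_j\|\psi_{j,i}\|_2^2\ge\gamma_k$. We can therefore fix $j$ with
$$A:=\sum_i\theta_i^2\|\psi_{j,i}\|_2^2\ge\frac{\gamma_k\Theta}{J}.$$
By orthogonality, $e_i=\langle\psi_{j,i},V_j(F^{(i)},x)\rangle$ does not depend on $x$. Consider the statistic
$$S=\sum_i\theta_i\big(\psi_{j,i}(Z_i)-e_i\big).$$

Given $X^n$, its variance is at most $\Theta$ under both $s$ and $s'$. Its conditional mean is $0$ under $s$. Under $s'$, its conditional mean is
$$\sum_i\theta_i^2\langle\psi_{j,i},V_j(D_i,X_i)\rangle,$$
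which has modulus at most $\Theta$ and expectation $A$. The Cauchy–Schwarz inequality gives
$$A^2=(\mathbb E_{s'}S-\mathbb E_sS)^2\le\|R_{j,s}-R_{j,s'}\|_1\big(\mathbb E_sS^2+\mathbb E_{s'}S^2\big)\le2\delta(2\Theta+\Theta^2).$$
Consequently,
$$\min(\Theta,1)\le\frac{3\Theta}{2+\Theta}\le\frac{6J^2\delta}{\gamma_k^2},$$
and (5) completes the proof. ∎

**Remark 1.** The decay in Theorem 1(b) cannot be faster than polynomial in general. In a neighborhood of the channel (2), we have $V_1(1\mid1,x)-V_1(1\mid0,x)\ge1/8$ for both $x$. The marginal of $Z_i$ then shows $\theta_i\le16\delta$. By (1) and (5), vanishing error for a nonconstant $f$ requires $\delta=\Omega(n^{-1/2})$.

### C. Achievability

Put $r=K(J+1)$ and $\kappa_0=1/(24(r+1))$. Note that $r\ge2$.

**Lemma 3.** *Let $V$ be strictly positive and let $I\subseteq\{1,\dots,K\}$ be nonempty. Suppose there are strictly positive $F$ and $p$ such that, for each $k\in I$, equation (4) holds with some $k$-direction $D_k$ at $F$ and some $w_{k,1},\dots,w_{k,J}\in U$. Then, for almost every $W$, there are stationary schemes with leakage $O(n^{-\kappa_0})$ under which the receiver estimates every $s_k$, $k\in I$, with error $O(n^{-\kappa_0})$.*

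*Proof.* Let $d_k$ be the $k$-th factor of $D_k$. For integer vectors $b=(b_k)_{k\in I}$ and $g=(g_{k,j})_{k\in I,\,j\le J}$, put
$$w(g)=\sum_{k,j}g_{k,j}w_{k,j},\qquad \mu(b,g)=\sum_kb_kD_k\otimes p+F\otimes w(g).$$

*Choice of $W$.* The marginal of $\mu(b,g)$ on $\mathcal T_k$ is $b_kd_k$. Hence $\|\mu(b,g)\|_1\ge1$ if $b\ne0$, and some entry $\mu(b,g)(t,x)$ has modulus at least $1/|\mathcal T\times\mathcal X|$.

Fix $y_0\in\mathcal Y$. Integrating over the coordinate $W(y_0\mid t,x)$ first shows that the set of $W$ with $|(W\mu(b,g))(y_0)|\le\eta$ has measure $O(\eta)$, uniformly in $(b,g)$ with $b\neq 0$. The vector $(b,g)$ has at most $r$ coordinates, so the sum of $\|(b,g)\|_\infty^{-r-1}$ over these vectors converges. By the union bound, almost every $W$ admits a constant $c_W>0$ with
$$|(W\mu(b,g))(y_0)|\ge c_W\|(b,g)\|_\infty^{-r-1}\qquad\text{whenever }b\ne0.\tag{6}$$
Fix such a $W$.

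*The scheme.* Let $\theta=n^{-1/3}$ and $M=\lceil n^{\kappa_0}\rceil$.

- Transmitter $k\in I$ computes $b_k=\lfloor M(1+s_k)/2\rfloor$ and sends i.i.d. symbols with law $F_k+\theta b_kd_k$.
- Transmitter $k\notin I$ sends i.i.d. symbols with law $F_k$.
- The jammer draws the entries of $g$ independently and uniformly from $\{1,\dots,M^2\}$. It then sends i.i.d. symbols with law $p+\theta w(g)$.

Since $\theta M^2\to0$, these are distributions for large $n$. Given $b$ and $g$, the joint input law at each time is
$$F\otimes p+\theta\mu(b,g)+O(\theta^2M^4).\tag{7}$$

*Leakage.* Fix $j$. Obtain $g'$ from $g$ by adding $b_k$ to $g_{k,j}$ for every $k\in I$. By (4), $V_j\mu(b,g)=V_j\mu(0,g')$. By (7), the eavesdropper's single-letter law is therefore within $O(\theta^2M^4)$ of
$$Q_{g'}:=V_j\big(F,\,p+\theta w(g')\big).$$
The entries of $Q_{g'}$ are bounded away from zero. By (3), the $n$-fold products are at distance
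$$O(\sqrt n\,\theta^2M^4)=O(n^{-1/6+4\kappa_0})=O(n^{-\kappa_0}).$$
Moreover, the laws of $g'$ and $g$ are at distance at most $K/M$. Hence $R_{j,s}$ is within $O(n^{-\kappa_0})$ of the mixture $\mathbb E\,Q_g^{\otimes n}$, which does not depend on $s$.

*Error.* Take two possible pairs $(b,g)$ with different $b$. Apply (6) to their difference and use (7). Their probabilities of the output $y_0$ differ by at least
$$c_W\theta M^{-2(r+1)}-O(\theta^2M^4)=\Omega(n^{-5/12}).$$
Here the first term has order $n^{-1/3-1/12}$, and the second is $O(n^{-2/3+1/18})$.

The receiver chooses the pair whose probability is closest to the observed frequency of $y_0$. By Hoeffding's inequality, the resulting $\hat b$ equals $b$ except with probability $\exp(-\Omega(n^{1/6}))$. When $\hat b=b$, the estimate $2\hat b_k/M-1\in[-1,1]$ is within $2/M$ of $s_k$. ∎

*Proof of Theorem 1.* Put $\kappa=\kappa_0/2$. Let $\mathcal G_I$ be the set of channels that have, for all large $n$, a stationary scheme whose leakage and whose errors for the $s_k$, $k\in I$, are all below $n^{-\kappa}$. We take the estimates to lie in $[-1,1]$.

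For a fixed scheme, leakage and errors are continuous in the channel. The condition for a given $n$ is thus open, and $\mathcal G_I$ is a Borel set. By Lemmas 1 and 3 and Fubini's theorem, almost every channel in which transmitter $k$ is maskable belongs to $\mathcal G_{\{k\}}$.

Suppose that all transmitters on which $f$ depends are maskable. Give each of them a slot of $\lfloor n/K\rfloor$ channel uses, with independent jamming in different slots. The total leakage is at most the sum over the slots. The receiver inserts the estimates into $f$. The error vanishes by uniform continuity, and it is $O(n^{-\kappa})$ if $f$ is Lipschitz.

Suppose instead that $f$ depends on a transmitter $k$ that is not maskable. Outside a null set, $\gamma_k>0$ by Lemma 1, and $W_{\min}>0$. Choose $s,s'$ that differ only in coordinate $k$ and have $f(s)\ne f(s')$. By Lemma 2 and (1), error and leakage cannot both vanish. This proves (a) and (b).

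For (c), let $F$ and $p$ be uniform. If $|\mathcal X|\ge|\mathcal Z|$ and the eavesdropper's output is a surjective function of $x$, then $V_j(F,\cdot)$ maps $U$ onto the zero-sum vectors on $\mathcal Z$. Surjectivity means that some minor is nonzero, so it holds for almost every $V_j$. Then (4) is solvable for every $k$ and every $k$-direction at $F$. Lemma 3 with $I=\{1,\dots,K\}$ and Fubini's theorem finish the proof. ∎

## IV. Undecidability

We construct channels on which a halting computation becomes a hybrid argument from the eavesdropper's outputs to the receiver's. We then show that a jamming strategy exists whenever this argument does not.

### A. Counter Graphs

A *counter graph* is a finite simple graph with two distinct vertices $\mathrm{in}$ and $\mathrm{out}$. Each edge has an orientation and a label. The label is one of the vectors $(0,0),(1,0),(0,1)$, or one of the tests $c_1=0$, $c_2=0$.

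A *configuration* is a pair $(q,c)$ of a vertex and a vector $c\in\mathbb Z^2$. An edge $q\to q'$ labeled with a vector $e$ joins $(q,c)$ to $(q',c+e)$. An edge labeled with a test joins $(q,c)$ to $(q',c)$ if $c$ passes the test. Joins can be used in both directions. The graph is *solvable* if $(\mathrm{in},0)$ and $(\mathrm{out},0)$ are connected.

It is undecidable whether a two-counter machine halts when started with empty counters [16, Ch. 14]. The following consequence of standard arguments is proved in the appendix.

**Lemma 4.** *From a two-counter machine, one can compute a counter graph that is solvable if and only if the machine halts.*

### B. An Affine Representation

Fix a counter graph and put $\lambda(\beta)=1+\mathrm i\beta/2\in\mathbb C$ for $\beta\in[0,1]$. We store the counters in two complex registers.

Replace each edge $q\to q'$ labeled with the $\ell$-th unit vector by two edges $q\to\tilde q$ and $q'\to\tilde q$, where $\tilde q$ is a new vertex. On register $\ell$, the first has the *multiplier* $\lambda(\beta)$ and the second has the multiplier $\overline{\lambda(\beta)}$. All other multipliers are $1$. The resulting graph is simple, and we call its vertex set $Q$.

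We consider points
$$\xi=(a,u,\zeta)\in\mathbb R\times\mathbb R^Q\times\mathbb C^2\cong\mathbb R^\nu,\qquad\nu=|Q|+5,$$
and write $\mathbf 1_q$ for the unit vectors of $\mathbb R^Q$. A *link* consists of an affine subspace $L$ and a family of maps $G(\beta)$ of $\mathbb R^\nu$. We use the following links.

- **One link for each edge $q\to q'$.** The subspace is given by $u_{q'}=-a$, by $u=0$ outside $\{q,q'\}$, and by $\zeta_\ell=1$ if the edge tests counter $\ell$. The map $G(\beta)$ adds $\beta(\mathbf 1_{q'}-\mathbf 1_q)$ to $u$ and applies the multipliers of the edge to $\zeta$.
- **The entry link.** The subspace is given by $u=-a\mathbf 1_{\rm in}$ and $\zeta=(1,1)$. The map adds $\beta\mathbf 1_{\rm in}$ to $u$.
- **The exit link.** The subspace is given by $a=0$, $u\in\mathbb R\mathbf 1_{\rm out}$ and $\zeta=(1,1)$. The map adds $\beta$ to $a$ and $-\beta\mathbf 1_{\rm out}$ to $u$.

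Number the links as $(L_j,G_j)$, $j=1,\dots,J$, and put
$$h(\beta)=(\beta,0,(1,1)).$$

All maps $G_j(\beta)$ are affine and invertible, they commute with one another, and they are rational for rational $\beta$. For fixed $\eta$, the point $G_j(\beta)\eta$ is affine in $\beta$.

An *$(\alpha,\alpha')$-step* along link $j$ passes between $G_j(\alpha)\eta$ and $G_j(\alpha')\eta$, in either direction, for some *base point* $\eta\in L_j$.

**Lemma 5.** *(a) If the graph is solvable, there is one finite sequence of links and directions such that, for all $\alpha,\alpha'\in[0,1]$, the point $h(\alpha)$ is joined to $h(\alpha')$ by $(\alpha,\alpha')$-steps following this sequence. All base points lie in $[-1,1]^\nu$.*

*(b) If the graph is not solvable, then for every finite nonempty $\Lambda\subset[0,1]\cap\mathbb Q$ there is a map $\chi:\mathbb R^\nu\to\Lambda$ with*
$$\chi(h(\alpha))=\alpha,\qquad\chi(G_j(\alpha)\eta)=\chi(G_j(\alpha')\eta)\tag{8}$$
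*for all $\alpha,\alpha'\in\Lambda$, all $j$ and all $\eta\in L_j$.*

*Proof.* Fix $\alpha,\alpha'$. Let $\Phi(\alpha,\alpha')$ be the set of points with $a=\alpha$ and $a+\sum_qu_q=\alpha'$. It is invariant under the maps of the edge links. It contains the points
$$[q,\zeta]:=\big(\alpha,(\alpha'-\alpha)\mathbf 1_q,\zeta\big).$$
If link $j$ belongs to an edge $q\to q'$ and $\eta\in L_j\cap\Phi(\alpha,\alpha')$, then $G_j(\beta)\eta$ has
$$u=(\alpha'-\beta)\mathbf 1_q+(\beta-\alpha)\mathbf 1_{q'}.\tag{9}$$

Hence an $(\alpha,\alpha')$-step joins $[q,\zeta]$ to $[q',\zeta']$. Each register is multiplied by the ratio of its multipliers at $\alpha'$ and at $\alpha$, and a test of counter $\ell$ requires $\zeta_\ell=1$. Passing from $q$ through a new vertex $\tilde q$ to $q'$ multiplies the affected register by
$$\omega=\frac{\lambda(\alpha')\overline{\lambda(\alpha)}}{\lambda(\alpha)\overline{\lambda(\alpha')}},\qquad|\omega|=1.$$
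We therefore represent the configuration $(q,c)$ by $[q,(\omega^{c_1},\omega^{c_2})]$.

The entry link, with $a=\alpha$ in the base point, joins $h(\alpha)$ to $[\mathrm{in},(1,1)]$. The exit link, with $u_{\rm out}=\alpha'$ in the base point, joins $[\mathrm{out},(1,1)]$ to $h(\alpha')$.

(a) Fix a path from $(\mathrm{in},0)$ to $(\mathrm{out},0)$ and represent it in this way. Its links and directions do not depend on $\alpha,\alpha'$. In every base point, $a$ and the entries of $u$ have modulus at most $1$. The tail of every edge is an original vertex, where the registers have modulus $1$. The registers of the base point are obtained from these by dividing by multipliers of modulus at least $1$. This proves (a).

(b) Let $\alpha\ne\alpha'$ belong to $\Lambda$. Call two points of $\Phi(\alpha,\alpha')$ *adjacent* if they have the form $G_j(\beta)\eta$ and $G_j(\beta')\eta$ for an edge link $j$, some $\eta\in L_j$ and $\beta,\beta'\in\Lambda$. Let $H(\alpha,\alpha')$ be the connected component of $[\mathrm{out},(1,1)]$. We claim that it does not contain $[\mathrm{in},(1,1)]$.

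Otherwise, take a shortest path between these two points. If $\beta\notin\{\alpha,\alpha'\}$, the vector (9) is nonzero at both ends of the edge. Since the graph is simple, the point $G_j(\beta)\eta$ then determines $j$, $\beta$ and $\eta$. All its neighbors are therefore adjacent to one another, and a shortest path avoids it. So the path consists of $(\alpha,\alpha')$-steps.

The number $\omega$ lies in $\mathbb Q(\mathrm i)$, whose only roots of unity are $\pm1$ and $\pm\mathrm i$. Its argument $2(\arctan(\alpha'/2)-\arctan(\alpha/2))$ is nonzero and has modulus less than $\pi/2$. Thus $\omega^{c_\ell}=1$ only if $c_\ell=0$. The path therefore represents a path of configurations from $(\mathrm{in},0)$ to $(\mathrm{out},0)$. This contradiction proves the claim.

Now define $\chi$ as follows.

- For $\alpha\ne\alpha'$ in $\Lambda$, let $\chi=\alpha'$ on $H(\alpha,\alpha')$, and $\chi=\alpha$ on the rest of $\Phi(\alpha,\alpha')$.
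- For $\alpha\in\Lambda$, let $\chi=\alpha$ on $\Phi(\alpha,\alpha)$.
- At all remaining points, let $\chi$ take one fixed value.

Then $\chi(h(\alpha))=\alpha$, and the second identity in (8) holds for the edge links by construction.

Consider the entry link with a base point having $a=\alpha\in\Lambda$. For $\beta\in\Lambda$, the point $G_j(\beta)\eta$ is either $h(\alpha)$ or the point $[\mathrm{in},(1,1)]$ of $\Phi(\alpha,\beta)$. By the claim, all these points have $\chi=\alpha$.

Consider the exit link with a base point having $u_{\rm out}=\alpha'\in\Lambda$. The point $G_j(\beta)\eta$ is either $h(\alpha')$ or the point $[\mathrm{out},(1,1)]$ of $\Phi(\beta,\alpha')$. All these points have $\chi=\alpha'$.

For all other base points of these two links, the points $G_j(\beta)\eta$ receive the fixed value. ∎

### C. The Channel and a Hybrid Argument

The set $L_j\cap[-1,1]^\nu$ is an affine image of a cube of dimension at most $6$, and its affine span is $L_j$. List its vertices, with repetitions, as $\eta_{j,1},\dots,\eta_{j,64}$. They are rational, and $G_j(\beta)\eta_{j,m}\in[-2,2]^\nu$ for $\beta\in[0,1]$.

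The jammer's symbols are affine functions on $\mathbb R^\nu$. The alphabet $\mathcal X$ consists of the constant function $1$, the $\nu$ coordinate functions, and their negatives. For $t\in\{0,1\}^K$, put $\beta=\frac1K\sum_kt_k$ and define
$$W(\sigma\mid t,x)=\frac12\Big(1+\frac{\sigma\,x(h(\beta))}{256}\Big),\qquad V_j(m,\sigma\mid t,x)=\frac1{128}\Big(1+\frac{\sigma\,x(G_j(\beta)\eta_{j,m})}{4}\Big),\tag{10}$$
where $\sigma\in\{-1,1\}$ and $m\in\{1,\dots,64\}$.

Both expressions are affine in $\beta$ and in $x$ separately. Independent random inputs can therefore be replaced by their means. Every affine function whose coefficients have $\ell^1$-norm at most $1$ is the mean of a distribution on $\mathcal X$.

**Lemma 6.** *Suppose the graph is solvable, and let $N$ be the number of steps in Lemma 5(a). For any set of data values, every scheme for the channel (10) satisfies $\mathrm{TV}(B_s,B_{s'})\le N\delta$ for all $s,s'$.*

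*Proof.* Let $\alpha_i$ and $\alpha_i'$ be the means of $\beta$ at time $i$ under $s$ and $s'$. For points $\xi_1,\dots,\xi_n\in[-2,2]^\nu$, define a distribution $P[(\xi_i)_i]$ on $\{-1,1\}^n$ as follows. Draw $X^n$ from the jamming strategy, and then draw independent signs with means $X_i(\xi_i)/256$. Then
$$B_s=P[(h(\alpha_i))_i],\qquad B_{s'}=P[(h(\alpha'_i))_i].$$

Apply Lemma 5(a) at every time $i$. The links and directions are the same for all $i$. We obtain a chain of $N+1$ distributions from $B_s$ to $B_{s'}$. Two consecutive members are, in one order or the other,
$$P[(G_j(\alpha_i)\eta_i)_i]\quad\text{and}\quad P[(G_j(\alpha_i')\eta_i)_i],\tag{11}$$
with a single $j$ and with $\eta_i\in L_j\cap[-1,1]^\nu$.

Write $\eta_i=\sum_m\pi_{i,m}\eta_{j,m}$ as a convex combination. Let the eavesdropper at position $j$ process her $i$-th output $(m,\sigma)$ by keeping $\sigma$ with probability $\pi_{i,m}$ and drawing a uniform sign otherwise. Given $X^n$, under $s$, she obtains independent signs with means
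$$\frac1{64}\sum_m\pi_{i,m}\frac{X_i(G_j(\alpha_i)\eta_{j,m})}{4}=\frac{X_i(G_j(\alpha_i)\eta_i)}{256}.$$
The same holds under $s'$ with $\alpha_i'$. Thus one and the same processing turns $R_{j,s}$ and $R_{j,s'}$ into the two distributions in (11). Their distance is at most $\delta$, and the triangle inequality gives the result. ∎

### D. Jamming Strategies Induced by Secret Sharing

We next store the values of $\chi$ in a random affine function. Each value is split into shares. Evaluating the function at a point reveals all shares of that point, whereas restricting it to one of the relevant subspaces that miss the point erases one of them.

**Lemma 7.** *Let $\Lambda\subset[0,1]\cap\mathbb Q$ be finite with $|\Lambda|\ge2$, let $\chi$ satisfy (8), and let $M$ be a positive integer. There is a random affine function $v$ on $\mathbb R^\nu$ with finitely many realizations, each with coefficients of $\ell^1$-norm at most $1$, such that:*

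*(i) The sets of possible values of $v(h(\alpha))$, $\alpha\in\Lambda$, are pairwise disjoint.*

*(ii) For all $j$ and $\alpha,\alpha'\in\Lambda$, the laws of the restrictions of $v\circ G_j(\alpha)$ and $v\circ G_j(\alpha')$ to $L_j$ are at distance at most $2/M$.*

*Proof.* Let
$$g=\prod_{j}\prod_{\alpha\in\Lambda}G_j(\alpha)^{e_{j,\alpha}},$$
with independent exponents that are uniform on $\{1,\dots,M\}$. The factors commute, so multiplying by $G_j(\alpha)$ shifts one exponent by one. Hence the law of $gG_j(\alpha)$ is within $1/M$ of the law of $g$.

Let $\Xi$ be the set of all possible points $gh(\alpha)$, $\alpha\in\Lambda$. Let $\mathcal L$ consist of all possible subspaces $gG_j(\alpha)L_j$ and all singletons $\{\xi\}$ with $\xi\in\Xi$. These are finite, nonrandom sets of rational points and rational affine subspaces.

For each pair $(\xi,L)\in\Xi\times\mathcal L$ with $\xi\notin L$, choose a rational affine function $\varphi_{\xi,L}$ that vanishes on $L$ and equals $1$ at $\xi$. Since $|\Xi|\ge2$, every $\xi$ occurs in such a pair. Choose real numbers $\tau_{\xi,L}$ that are linearly independent over $\mathbb Q$.

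Identify $\Lambda$ with the integers modulo $|\Lambda|$. Given $g$, draw *shares* $S_{\xi,L}\in\{1,\dots,|\Lambda|\}$, independently for different $\xi$, and uniformly subject to
$$\sum_LS_{\xi,L}\equiv\chi(g^{-1}\xi)\pmod{|\Lambda|}.$$
Put
$$v_0=\sum_{\xi,L}\tau_{\xi,L}\,S_{\xi,L}\,\varphi_{\xi,L},\qquad v=v_0\circ g.$$
There are finitely many realizations. Scaling all $\tau_{\xi,L}$ by a common factor ensures the bound on the coefficients.

(i) We have $v(h(\alpha))=v_0(\xi)$ with $\xi=gh(\alpha)\in\Xi$. By linear independence, this number determines all the rationals $S_{\xi',L}\,\varphi_{\xi',L}(\xi)$. For $\xi'=\xi$, they are the shares of $\xi$, and none is zero. For $\xi'\ne\xi$, the one with $L=\{\xi\}$ is zero. The number therefore determines $\xi$ and its shares. Their sum gives $\chi(g^{-1}\xi)=\chi(h(\alpha))=\alpha$.

(ii) Put $g'=gG_j(\alpha)$, so that $v\circ G_j(\alpha)=v_0\circ g'$. The functions $\varphi_{\xi,g'L_j}$ vanish on $g'L_j$. Hence the restriction to $L_j$ is a function of $g'$ and of the shares $S_{\xi,L}$ with $L\ne g'L_j$. Condition on $g'$, and consider these shares for a point $\xi\in\Xi$.

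- If $\xi\notin g'L_j$, exactly one share is omitted. The others are independent and uniform.
- If $\xi=g'\eta$ with $\eta\in L_j$, no share is omitted. The shares are uniform subject to having the sum $\chi(g^{-1}g'\eta)=\chi(G_j(\alpha)\eta)$. By (8), this sum does not depend on $\alpha$.

Thus the conditional law of the restriction given $g'$ does not depend on $\alpha$. The distance in (ii) is therefore at most the distance between the laws of $gG_j(\alpha)$ and $gG_j(\alpha')$, which is at most $2/M$. ∎

We can now prove the two remaining theorems.

*Proof of Theorem 2.* Take the graph from Lemma 4 and the channel (10). If the machine halts, apply Lemma 6 and (1) to $s=(1,\dots,1)$ and $s'=-s$. This gives (b).

Suppose it does not halt, and fix $M$. Let transmitter $k$ send i.i.d. bits with mean $\lfloor M(1+s_k)/2\rfloor/M$. The mean $\alpha$ of $\beta$ belongs to
$$\Lambda=\Big\{0,\frac1{KM},\frac2{KM},\dots,1\Big\},$$
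and $|2\alpha-1-f(s)|\le2/M$.

Lemma 5(b) provides $\chi$ for this set. The jammer draws $v$ as in Lemma 7 and then sends i.i.d. symbols with mean $v$.

Given $v$, the eavesdropper's outputs at position $j$ are i.i.d. Their law is determined by the restriction of $v\circ G_j(\alpha)$ to $L_j$. By Lemma 7(ii), $\delta\le2/M$ for every $n$.

Given $v$, the receiver's outputs are i.i.d. signs with mean $v(h(\alpha))/256$. This mean takes finitely many values, and by Lemma 7(i) it determines $\alpha$. The receiver chooses the possible value closest to the sample mean, obtains $\hat\alpha$, and outputs $2\hat\alpha-1$. As $n\to\infty$, the probability of $\hat\alpha\ne\alpha$ vanishes uniformly in $s$. Letting $M\to\infty$, with $n$ sufficiently large for each $M$, proves (a). ∎

*Proof of Theorem 3.* Start from the channel (10) with $K=1$. Write $W^t$ and $V_j^t$ for the channels from the jammer's input when the transmitter sends $t\in\{0,1\}$.

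A symbol of the new jammer is a tuple $(x_1,\dots,x_J,x'_1,\dots,x'_J)\in\mathcal X^{2J}$. The outputs are given in the following table, where different components use independent noise.

| $t_1+t_2$ | Receiver | Eavesdropper, noiseless part | Eavesdropper, component $j$ |
|---|---|---|---|
| $0$ | $x_1$ through $W^0$ | $(x_1,\dots,x_J)$ | $x_j'$ through $V_j^0$ |
| $1$ | a new symbol $*$ | $(x'_1,\dots,x'_J)$ | $x_j$ through $V_j^0$ |
| $2$ | $x_1$ through $W^1$ | $(x_2,\dots,x_J,x_1)$ | $x_j'$ through $V_j^1$ |

For a distribution $P$ on $\mathcal X^n$, write $V_j^tP$ for the law of the output of $n$ channel uses.

Suppose the machine does not halt. Let $P$ be the jamming strategy from the preceding proof, constructed for $\Lambda=\{0,1\}$ and an arbitrary $M$. Draw all $2J$ component sequences independently from $P$. The eavesdropper's laws for the sums $0$ and $1$ coincide. Her law for the sum $2$ is within $2J/M$ of them. The receiver recognizes the sum $1$ from the symbol $*$, and separates the sums $0$ and $2$ as before. So error and leakage can be made to vanish.

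Suppose the machine halts, and consider any jamming strategy with leakage $\delta$. Let $P_j$ and $P'_j$ be the laws of the component sequences. Comparing the sums $0$ and $1$ gives $\mathrm{TV}(P_j,P_j')\le\delta$. Comparing the sums $0$ and $2$ gives, with indices modulo $J$,
$$\mathrm{TV}(P_j,P_{j+1})\le\delta,\qquad\mathrm{TV}(V_j^0P_j',V_j^1P_j')\le\delta.$$
Hence $\mathrm{TV}(P_1,P'_j)\le J\delta$, and
$$\mathrm{TV}(V_j^0P_1,V_j^1P_1)\le(2J+1)\delta\qquad\text{for every }j.$$

Apply Lemma 6 to a single transmitter that repeats a bit, with the jamming strategy $P_1$. It shows that the receiver's laws for the sums $0$ and $2$ are within $N(2J+1)\delta$. By (1),
$$\varepsilon\ge\tfrac14\big(1-N(2J+1)\delta\big).$$
Thus error and leakage can both vanish exactly when the machine does not halt. ∎

## V. Conclusion

For memoryless transmitters and almost every finite channel, semantically secure OTA computation is possible exactly when the jammer can imitate each relevant transmitter at the eavesdropper. The relative strength of the links plays no role. Channels with exact algebraic structure can be exceptions, and no algorithm decides feasibility for all of them. The following questions remain open.

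- Is feasibility decidable when there is only one eavesdropper channel and the pre-processors can be chosen freely? Theorem 2 uses several eavesdropper channels, and Theorem 3 fixes the pre-processors.
- What is the best exponent in Theorem 1(b), and how must the block length grow with $K$? Our scheme for that theorem recovers the individual values.
- What is the analogue of Theorem 1 for stationary schemes when $K>1$ and $|\mathcal X|<|\mathcal Z|$, and for continuous alphabets?

## Appendix

*Proof of Lemma 4.* In each nonhalting state $q$, a two-counter machine executes one of two instructions. It either increases a counter and moves to a state $q'$, or it examines a counter. In the second case, it decreases the counter and moves to $q'$ if the counter is positive, and it moves to $q''$ otherwise.

Encode the counter values $n_1,n_2$ as the integer $2^{n_1}3^{n_2}$. Each instruction becomes a set of *rules*
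$$(q,\mu m+\rho)\longmapsto(q',\mu'm+\rho'),\qquad m\in\mathbb Z,\tag{12}$$
with fixed integers $\mu,\rho,\mu',\rho'$. Specifically, let $\pi\in\{2,3\}$ be the prime of the affected counter. An increase becomes $(q,m)\mapsto(q',\pi m)$. An examination becomes $(q,\pi m)\mapsto(q',m)$, together with $(q,\pi m+\rho)\mapsto(q'',\pi m+\rho)$ for $0<\rho<\pi$.

Add new states $\mathrm{in}$ and $\mathrm{out}$, with the rules
$$(\mathrm{in},m)\mapsto(q_{\rm start},m+1),\qquad(q_{\rm halt},m)\mapsto(\mathrm{out},0).$$

Every pair of a state and an integer has at most one successor, and $(\mathrm{out},0)$ has none. Thus the forward orbit of a pair with a successor contains $(\mathrm{out},0)$ if and only if the forward orbit of that successor does. It follows that $(\mathrm{in},0)$ and $(\mathrm{out},0)$ are connected by rules used in both directions exactly when the machine halts.

We first allow loops and arbitrary integer vectors as labels. For each rule (12), add four new vertices and the path
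$$q\xrightarrow{\,c_2=0\,}a_1\xrightarrow{\,(-\rho,0)\,}a_2\xrightarrow{\,c_1=0\,}a_3\xrightarrow{\,(\rho',0)\,}a_4\xrightarrow{\,c_2=0\,}q'.$$
Add a loop labeled $(-\mu,1)$ at $a_1$ and a loop labeled $(\mu',-1)$ at $a_4$. Traversing each loop $m$ times, backwards if $m<0$, connects $(q,(\mu m+\rho,0))$ to $(q',(\mu'm+\rho',0))$. So every application of a rule can be realized.

For the converse, map a configuration $(q,c)$ at a state $q$ to the pair $(q,c_1)$. Map the configurations at $a_1,a_2,a_3,a_4$, respectively, to
$$(q,c_1+\mu c_2),\quad(q,c_1+\mu c_2+\rho),\quad(q',c_1+\mu'c_2+\rho'),\quad(q',c_1+\mu'c_2).$$
Joined configurations have the same image, except across the test $c_1=0$. There, the images are related by (12) with $m=c_2$. Hence the graph is solvable exactly when the machine halts.

Finally, replace every edge that has a vector label by a path of at least three suitably oriented edges, with labels in $\{(0,0),(1,0),(0,1)\}$ and the same total displacement. This makes the graph simple and preserves solvability. ∎

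## References

[1] M. Frey, I. Bjelaković, and S. Stańczak, "Towards secure over-the-air computation," arXiv:2001.03174.

[2] L. Maßny and A. Wachter-Zeh, "Secure over-the-air computation using zero-forced artificial noise," arXiv:2212.04288.

[3] D. Nordlund, L. Maßny, A. Wachter-Zeh, E. G. Larsson, and Z. Chen, "Secure over-the-air computation against multiple eavesdroppers using correlated artificial noise," arXiv:2512.01778.

[4] M. Goldenbaum, H. Boche, and H. V. Poor, "On secure computation over the binary modulo-2 adder multiple-access wiretap channel," arXiv:1603.07227.

[5] S. Vatedka, N. Kashyap, and A. Thangaraj, "Secure compute-and-forward in a bidirectional relay," arXiv:1206.3392.

[6] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[7] H. Tyagi, P. Narayan, and P. Gupta, "When is a function securely computable?" arXiv:1007.2945.

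[8] S. Salehkalaibar, M. H. Yassaee, V. Y. F. Tan, and M. Ahmadipour, "State masking over a two-state compound channel," arXiv:2012.01706.

[9] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, no. 2, 1988.

[10] T. V. Sobers, B. A. Bash, S. Guha, D. Towsley, and D. Goeckel, "Covert communication in the presence of an uninformed jammer," *IEEE Trans. Wireless Commun.*, vol. 16, no. 9, 2017.

[11] A. S. Motahari, S. Oveis-Gharan, M.-A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, 2014.

[12] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," arXiv:1209.5370.

[13] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Communications*, vol. 9, 2018.

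[14] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, no. 6, 2023.

[15] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[16] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[17] J. H. Conway, "Unpredictable iterations," in *Proc. Number Theory Conference*, Boulder, 1972.

[18] S. Goldwasser and S. Micali, "Probabilistic encryption," *J. Comput. Syst. Sci.*, vol. 28, no. 2, 1984.

[19] M. Müller-Olm and H. Seidl, "A note on Karr's algorithm," in *Proc. ICALP*, 2004.

[20] R. J. Gardner, *Geometric Tomography*, 2nd ed. Cambridge University Press, 2006.

[21] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
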